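\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Agt}{\mathrm{Agt}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\Str}{\mathrm{Str}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\play}{\mathrm{play}}
\newcommand{\CSR}{\ensuremath{\mathsf{ConStR}}}
\newcommand{\CSRs}{\ensuremath{\mathsf{ConStR}^*}}
\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}}
\newcommand{\ATLs}{\ensuremath{\mathsf{ATL}^*}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\op}[1]{\langle #1\rangle}
\newcommand{\gua}[2]{(#1\,!\,#2)}
\newcommand{\cnd}[2]{(#1\,?\,#2)}
\newcommand{\ov}[1]{\overline{#1}}
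\newcommand{\X}{\mathsf{X}\,}
\newcommand{\F}{\mathsf{F}\,}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\U}{\,\mathsf{U}\,}
\newcommand{\pA}{\mathsf{A}}
\newcommand{\pE}{\mathsf{E}}
\newcommand{\at}[1]{\mathit{#1}}

\begin{document}

\title{A Decidable Logic for Conditional Long-Term\\ Strategic Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study long-term strategic reasoning that is conditional on other agents playing strategies which guarantee their own temporal goals. We introduce the logic \CSRs, which extends both \ATLs\ and the local logic \CSR\ of Goranko and Ju. Its strategy quantifiers alternate freely and carry well-bracketed conditions. They can be preceded by any finite chain of assumptions that the agents make about each other, provided that the assumptions are complied with.

For pure, perfect-recall strategies in concurrent game models with observable states and at least two agents, we reduce these quantifiers to games in which only actions are chosen. We then prove that \CSRs\ has the finite model property, that its satisfiability problem is 3EXPTIME-complete, and that its model checking problem is 2EXPTIME-complete. For a fixed set of agents, satisfiability for the \ATL-like extension of \CSR\ is EXPTIME-complete. Finally, if assumptions may be violated and strategies observe actions, satisfiability becomes undecidable for three agents.
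\end{abstract}

\section{Introduction}

A courier must eventually bring a parcel to a warehouse, whatever the traffic does. The keeper of the warehouse wants to be at the right gate when she arrives. He does not know her route, but he knows that her plan is certain to succeed. So he can ignore a shortcut on which she might get stuck for good, even though on most days it would also bring her to the warehouse. The courier, in turn, may plan her later deliveries on the assumption that he reasons in this way.

In general, an agent who knows the goals of others can restrict attention to the strategies that \emph{guarantee} those goals. We ask whether the logic of such reasoning is decidable when the goals are temporal and the conditions are iterated.

\paragraph{Related work and motivation.}
Goranko and Ju \cite{GJ} formalised the one-step form of this reasoning in the logic \CSR. It adds operators of cooperative, proactive and reactive conditional ability to Coalition Logic \cite{Pauly}. Li and Ju \cite{LJ} axiomatised two fragments of the logic of the cooperative operator. The research programme in \cite{GJ} calls for a long-term version of \CSR, and names mutually conditional reasoning as its main objective. Its case against simply using Strategy Logic (SL) \cite{MMPV14} is partly computational.

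Indeed, model checking SL is non-elementary \cite{MMPV14}, and satisfiability is as hard as second-order arithmetic already for Boolean combinations of next-time goals \cite{Psh}. Satisfiability is decidable over turn-based models, or with a fixed finite set of actions \cite{LM}. Over all concurrent models it is 2EXPTIME-complete for \ATLs\ \cite{Schewe} and for the one-goal fragment SL[1G] \cite{MMPV17}, and decidable for the flat conjunctive-goal fragment \cite{ABM}. Closest to our work is the decidable logic of coalitional goal assignments of Enqvist and Goranko \cite{EG}. It covers the cooperative operator with \ATL-like goals, since its modality asserts that one strategy profile guarantees several goals.

Proactive and reactive abilities are different. They put a guarantee in the \emph{antecedent} of a conditional, under alternating quantifiers. The usual route to an elementary algorithm replaces quantification over strategies by step-by-step choices of actions. With several goals this is not sound in general: Gardy, Bouyer and Markey \cite{GBM} show that a strategy may have to depend on what another strategy does on other histories, already for conjunctions or disjunctions of goals. They obtain elementary model checking for a large fragment under a modified semantics. We keep the standard semantics.

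\paragraph{Our contributions.}
We close the strategy quantifiers $\exists A$ and $\forall A$ under composition and conditioning, and allow them to be relativised to a finite chain of assumptions. The resulting logic \CSRs\ is closed under negation. It contains \ATLs, the three operators of \CSR\ with arbitrary temporal goals, and SL[1G] without sharing of strategies between agents. For pure, perfect-recall strategies and at least two agents, we prove the following.
\begin{enumerate}
\item Every operator of \CSRs\ is evaluated by finitely many games in which only actions are quantified. This holds in all models and for all Borel goals (Theorem~\ref{thm:local}).
\item \CSRs\ has the finite model property. Its satisfiability problem is 3EXPTIME-complete and its model checking problem is 2EXPTIME-complete (Theorems~\ref{thm:upper} and~\ref{thm:lower}). A single condition already makes satisfiability exponentially harder than for \ATLs, and further conditions and alternations do not raise the complexity class again.
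\item For a fixed set of agents, \CSR\ with \ATL-like goals has EXPTIME-complete satisfiability and polynomial-time model checking, like \ATL\ (Theorem~\ref{thm:upper}).
\item With three agents and strategies that observe actions, adding one operator about the violation of an assumption makes satisfiability undecidable (Theorem~\ref{thm:undec}). Observing actions does not affect \CSRs\ itself.
\end{enumerate}
The overall plan, a reduction to one-step satisfiability followed by an automata construction, is familiar from coalgebraic logic \cite{EG,HS}. Other borrowed devices are credited where they are used.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the background and Section~\ref{sec:informal} motivates the logic, which is defined in Section~\ref{sec:logic}. Section~\ref{sec:local} reduces long-term reasoning to local reasoning. Section~\ref{sec:small} bounds the number of actions that local reasoning requires. Section~\ref{sec:complexity} contains the complexity results, and Section~\ref{sec:conclusion} lists some remaining questions.

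\section{Preliminaries}\label{sec:prelim}

\paragraph{Multi-agent game models.}
Let $\Agt$ be a set of $n\ge2$ \textbf{agents}. Its subsets are \textbf{coalitions}, and $\ov C=\Agt\setminus C$. A \textbf{game form} over a set $S$ consists of non-empty action sets $\Sigma_a$ ($a\in\Agt$) and an outcome function $o:\prod_a\Sigma_a\to S$. The elements of $\Sigma_C=\prod_{a\in C}\Sigma_a$ are the \textbf{joint actions} of $C$, called \textbf{profiles} when $C=\Agt$. We write $x_C$ for restriction, and $xy$ for the union of joint actions of disjoint coalitions. A \textbf{game model} $\M$ consists of a set $S$ of states, a game form over $S$ at each state, and a valuation of atomic propositions. States and actions may be infinite in number.

A \textbf{path} is an infinite sequence of states, each an outcome at the preceding one. A \textbf{history} is a non-empty finite prefix of a path. A \textbf{strategy} of $C$ maps each history to a joint action of $C$ at its last state. A strategy $\sigma$ of $\Agt$ determines a path $\play(s,\sigma)$ from each state $s$. Strategies that also see the past profiles are called \textbf{action-observing}; we use them only where we say so.

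\paragraph{Games and automata.}
We use four standard results.
\begin{description}
\item[(K1)] A two-player, win--lose game of perfect information, with moves from any set, is determined if its winning condition is Borel in the product of the discrete topologies \cite{Martin}.
\item[(K2)] In a parity game with finitely many priorities, on any graph, each player has one positional strategy that wins from all of that player's winning positions. The winning region is a nested fixpoint of the one-round operator, with one fixpoint per priority \cite{GTW,Zielonka}.
\item[(K3)] An LTL formula with $k$ distinct subformulae can be translated, in doubly exponential time, into a deterministic parity automaton with $2^{2^{O(k)}}$ states and $2^{O(k)}$ priorities \cite{Piterman,VW}.
\item[(K4)] Non-emptiness of an alternating parity automaton with $k$ states on $d$-branching trees is decidable in time $2^{\mathrm{poly}(k,d)}$ times a polynomial in the size of its transition table. If it accepts a tree, it accepts one with finitely many distinct subtrees \cite{GTW,MS}.
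\end{description}

\section{Long-term conditional reasoning: an informal discussion}\label{sec:informal}

Let $\varphi$ be the goal of the courier and $\psi$ that of the keeper. The \ATLs\ statement that he can enforce $\varphi\to\psi$ asks too much of him, because it covers the plays on which she takes the shortcut and is lucky. His condition concerns her whole strategy, including the plays that do not occur.

Such a condition has two visible effects on the actual play: the courier never makes a move that endangers $\varphi$, and $\varphi$ does hold. Descriptions of this kind are used in the study of admissible strategies \cite{BRS}. They become less obvious when conditions interact. Whether a move endangers a goal may depend on a strategy chosen earlier by another agent. Moreover, two agents may each postpone an obligation while waiting for the other, and we must decide who is to blame.

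The reasoning can also be mutual. First the courier is assumed to guarantee delivery. Then the keeper is assumed to guarantee a meeting with every such courier. Then she is assumed to guarantee a further goal against every such keeper, and so on. Each step removes some strategies from the game, as in the iterated announcements of \cite{vB}. The assumptions are true, in the sense that the strategies finally considered are among those that remain.

\section{The logic of long-term conditional strategic reasoning \CSRs}\label{sec:logic}

\subsection{The language of \CSRs}

Each strategic operator comes with its own partition of $\Agt$ into non-empty \textbf{teams}. \textbf{Quantifier expressions} over this partition are given by
\[
q::=\exists A\mid\forall A\mid q\,q\mid\gua q\varphi\mid\cnd q\varphi ,
\]
where $\varphi$ is a path formula, $A$ is a team, and no team is quantified twice. Let $\ag(q)$ be the union of the teams quantified in $q$. The last two constructs are \textbf{tests} with \textbf{scope} $\ag(q)$. They read ``\dots\ \emph{and} the strategies chosen in $q$ jointly guarantee $\varphi$'' and ``\dots\ \emph{provided that} they jointly guarantee $\varphi$''. The \textbf{dual} $q^d$ exchanges $\exists$ with $\forall$ and $!$ with $?$, leaving the path formulae unchanged.

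An \textbf{assumption list} is a finite sequence $\kappa=(A_1:\varphi_1)\cdots(A_l:\varphi_l)$ of teams and path formulae, in which teams may recur. State formulae $\chi$ and path formulae $\varphi$ are defined by
\[
\chi::=p\mid\top\mid\neg\chi\mid\chi\wedge\chi\mid\op{\kappa\mid q}\varphi,
\qquad
\varphi::=\chi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\X\varphi\mid\varphi\U\varphi,
\]
where $\kappa$ and $q$ use the same partition and $\ag(q)=\Agt$. An empty list is omitted, and $\F$, $\G$ are defined as usual. The \textbf{goals} of $\op{\kappa\mid q}\psi$ are the path formulae of its assumptions and tests, together with $\psi$.

\subsection{Some definable operators}

Let $B'=B\setminus A$ and $C=\ov{A\cup B}$. Omitting quantifiers over empty coalitions, put
\begin{align*}
\coal A\psi&:=\op{\exists A\,\forall\ov A}\psi,\\
\langle A\rangle_c(\varphi;\langle B\rangle\psi)&:=\op{\gua{\exists A}\varphi\,\exists B'\,\forall C}\psi&&\text{(cooperative ability)},\\
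[A]_\alpha(\varphi;\langle B\rangle\psi)&:=\op{\exists B'\,\cnd{\forall A}\varphi\,\forall C}\psi&&\text{(proactive ability)},\\
[A]_\beta(\varphi;\langle B\rangle\psi)&:=\op{\cnd{\forall A}\varphi\,\exists B'\,\forall C}\psi&&\text{(reactive ability)},\\
[A](\varphi\mid\psi)&:=\op{\cnd{\forall A}\varphi\,\forall\ov A}\psi&&\text{(the observer's conditional)}.
\end{align*}
We write $\pA$ for $\coal\emptyset$ and $\pE$ for $\coal\Agt$. For $A=\emptyset$, the test is replaced by the conjunct or antecedent $\pA\varphi$. With goals of the form $\X\chi$, the four conditional operators are those of \cite{GJ}. With goals $\X\chi$, $\G\chi$ and $\chi\U\chi'$, they form the \textbf{\ATL-like extension of \CSR}.

\subsection{Formal semantics of \CSRs}

Only the strategic operator needs a definition. Fix a state $s$. We define sets $\Str^\kappa_A$ of strategies for all teams $A$, and let $\Str_C^\kappa$ be their product when $C$ is a union of teams. A strategy $\sigma$ of $C$ \textbf{$\kappa$-guarantees} $\varphi$ if $\play(s,\sigma\tau)\models\varphi$ for all $\tau\in\Str^\kappa_{\ov C}$. For the empty list, $\Str_A^\kappa$ contains all strategies. Appending $(A:\varphi)$ to $\kappa$ leaves the other teams unchanged, and
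\[
\Str_A^{\kappa(A:\varphi)}=\{\sigma\in\Str^\kappa_A:\sigma\text{ $\kappa$-guarantees }\varphi\}.
\]
Given $\kappa$ and a property $R$ of strategies of $\ag(q)$, the statement $q\sigma.R(\sigma)$ is defined by
\begin{align*}
(\exists A)\sigma.R(\sigma)&\iff R(\sigma)\text{ for some }\sigma\in\Str^\kappa_A,\\
(\forall A)\sigma.R(\sigma)&\iff R(\sigma)\text{ for all }\sigma\in\Str^\kappa_A,\\
(q_1q_2)\sigma.R(\sigma)&\iff q_1\sigma_1.\,q_2\sigma_2.\,R(\sigma_1\sigma_2),\\
\gua r\varphi\sigma.R(\sigma)&\iff r\sigma.(\sigma\text{ $\kappa$-guarantees }\varphi\text{, and }R(\sigma)),\\
\cnd r\varphi\sigma.R(\sigma)&\iff r\sigma.(\text{if }\sigma\text{ $\kappa$-guarantees }\varphi\text{, then }R(\sigma)).
\end{align*}
It is monotone in $R$, and its negation is $q^d\sigma.\neg R(\sigma)$. Finally,
\[
\M,s\models\op{\kappa\mid q}\psi\iff q\sigma.\ \play(s,\sigma)\models\psi .
\]
As in SL, a strategy may depend on the whole of every strategy quantified before it. As in \ATLs, state formulae inside goals are evaluated afresh.

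\begin{example}\label{ex:wait}
Agents $a$ and $b$ take turns. At each turn the agent stays or leaves for good, and the atoms $l_a,l_b$ record who has left. Let $\psi=\F(l_a\wedge\neg l_b)$. Then $\op{\cnd{\forall a}{\F l_a}\gua{\exists b}{\F l_b}}\psi$ holds initially. Indeed, a strategy that guarantees $\F l_a$ leaves at a definite time if $b$ stays, and $b$ can plan to leave just after that time. The same argument with the roles exchanged shows that $\op{\gua{\exists b}{\F l_b}\cnd{\forall a}{\F l_a}}\psi$ fails. So the order of conditions matters, even though no move ever endangers $\F l_a$ or $\F l_b$.
\end{example}

\section{From long-term to local reasoning}\label{sec:local}

\subsection{Games on histories}

Fix a model and let $H$ be its set of histories. States are identified with histories of length one. We write $\Sigma_C(h)$ for the joint actions at the last state of $h$, and $h\cdot x$ for the \textbf{child} of $h$ obtained by appending the outcome of the profile $x$. Let $\|\varphi\|$ be the set of paths satisfying $\varphi$. It is Borel. For sets of paths, $X^c$ is the complement and $X\Rightarrow Y$ is $X^c\cup Y$.

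A \textbf{rule} $\Gamma$ gives for each $h$ a monotone property $\Gamma_h(Z)$ of sets $Z\subseteq H$ that depends only on which children of $h$ lie in $Z$. Its dual is $\Gamma^d_h(Z):=\neg\Gamma_h(H\setminus Z)$. A \textbf{tree} with root $h$ is a set $T$ of extensions of $h$ that contains $h$ and the parent of each of its other elements. The set $[T]$ of its \textbf{branches} consists of the paths through $h$ whose prefixes, from $h$ on, all lie in $T$. The tree \textbf{wins} $(\Gamma,X)$ if $[T]\subseteq X$ and $\Gamma_g(T)$ holds for all $g\in T$. Let $\Win(\Gamma,X)$ be the set of roots of such trees.

In the associated game, at a history $g$ Player I chooses a set $Z$ of children with $\Gamma_g(Z)$, and Player II moves to an element of $Z$. A player who cannot move loses. Player I wins an infinite play if its path is in $X$.

\begin{lemma}\label{lem:det}
Player I wins this game from $h$ iff $h\in\Win(\Gamma,X)$. If $X$ is Borel, then $H\setminus\Win(\Gamma,X)=\Win(\Gamma^d,X^c)$.
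\end{lemma}
\begin{proof}
A winning tree describes a winning strategy of Player I, and the histories reached by a winning strategy form a winning tree.

If $T$ wins $(\Gamma,X)$ and $T'$ wins $(\Gamma^d,X^c)$, then by monotonicity every common node has a common child. There is no common branch, so the two sets of roots are disjoint.

If $h\notin\Win(\Gamma,X)$, Player II has a winning strategy by (K1). Build a tree $T'$ from $h$, attaching to each node one partial play that follows this strategy and ends at the node. The children of $g$ in $T'$ are all the answers of Player II to legal moves after the attached play. To each child attach one continuation that produces it. These children meet every $Z$ with $\Gamma_g(Z)$, so $\Gamma_g^d(T')$ holds. Every branch comes from a play won by Player II.
\end{proof}

\subsection{Local readings of the quantifiers}

By recursion on the length of $\kappa$, we define for each team $A$ sets $\Sigma_A^\kappa(h)\subseteq\Sigma_A(h)$ of \textbf{allowed} joint actions and a set $L_A^\kappa$ of paths. For the empty list, these contain all joint actions and all paths.

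Suppose they are defined for $\kappa$. For a union of teams $C$, let $\Sigma^\kappa_C(h)$ be the product and $L^\kappa_C$ the intersection over its teams. For $x\in\Sigma_C(h)$ put
\begin{align*}
\Out^\kappa(h,x)&=\{h\cdot z: z\in\Sigma^\kappa_\Agt(h),\ z_C=x\},\\
\Box_{h,x}(Z)&\iff x\text{ is allowed and }\Out^\kappa(h,x)\subseteq Z,\\
\Diamond_{h,x}(Z)&\iff\Out^\kappa(h,x)\cap Z\ne\emptyset,\\
\varphi_C&=\big(L^\kappa_{\ov C}\Rightarrow\|\varphi\|\big).
\end{align*}
The dependence on $\kappa$ is left implicit in the last three lines and below.

Each expression $q$ gets two more readings: a quantifier $q_h$ over joint actions at $h$, and an operation $q(X)$ on sets of paths. They are defined by recursion on the size of $q$, together with the sets
\[
W(\kappa,q,\varphi)=\Win\big(q\Box,\ q(\varphi_{\ag(q)})\big),
\quad\text{where }(q\Box)_h(Z)\iff q_hx.\Box_{h,x}(Z).
\]
The clauses are as follows, with $C=\ag(r)$.
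\[
\begin{array}{l|l|l}
q&q_hx.R(x)&q(X)\\\hline
\exists A&R(x)\text{ for some }x\in\Sigma_A^\kappa(h)&L_A^\kappa\cap X\\
\forall A&R(x)\text{ for all }x\in\Sigma_A^\kappa(h)&L_A^\kappa\Rightarrow X\\
q_1q_2&(q_1)_hx_1.\,(q_2)_hx_2.\,R(x_1x_2)&q_1(q_2(X))\\
\gua r\varphi&r_hx.\big(\Box_{h,x}(W(\kappa,r,\varphi))\wedge R(x)\big)&r(\varphi_C\cap X)\\
\cnd r\varphi&r_hx.\big(\Box_{h,x}(W(\kappa,r^d,\varphi))\to R(x)\big)&r(\varphi_C\Rightarrow X)
\end{array}
\]
For $\kappa'=\kappa(A:\varphi)$, the other teams are unchanged and
\[
\Sigma_A^{\kappa'}(h)=\{x\in\Sigma_A(h):\Box_{h,x}(W(\kappa,\exists A,\varphi))\},
\qquad L_A^{\kappa'}=L_A^\kappa\cap\varphi_A,
\]
where the right-hand sides are computed with $\kappa$.

Three properties follow at once by induction. The statement $q_hx.R(x)$ is monotone in $R$ and depends only on the values of $R$ at allowed joint actions. For a fixed path, membership in $q(X)$ depends only, and monotonically, on membership in $X$. Both readings of $q^d$ are dual to those of $q$. Hence Lemma~\ref{lem:det} gives, for $C=\ag(q)$,
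\begin{equation}\label{eq:dual}
H\setminus W(\kappa,q,\varphi)=\Win\big(q^d\Diamond,\ q^d(\varphi_C^{\,c})\big),
\end{equation}
where $q^d\Diamond$ is defined like $q\Box$.

\begin{theorem}[Locality]\label{thm:local}
In every game model, $\M,s\models\op{\kappa\mid q}\psi$ iff $s\in W(\kappa,q,\psi)$. The same holds when the goals are arbitrary Borel sets of paths.
\end{theorem}

In Example~\ref{ex:wait} the two formulae have the same rule, but their objectives are $\F l_a\to(\F l_b\wedge\psi)$ and $\F l_b\wedge(\F l_a\to\psi)$. When several goals fail, the first of them decides the play.

We prove the theorem by moving one expression at a time out of the game. A \textbf{$\kappa$-continuation} for $C$ is a family $\Gamma$ of monotone properties $\Gamma_{h,x}(Z)$, for $h\in H$ and $x\in\Sigma_C(h)$, such that $\Gamma_{h,x}(Z)$ depends only on $Z\cap\Out^\kappa(h,x)$. Both $\Box$ and $\Diamond$ are examples. An expression $q$ with $\ag(q)=C$ and a strategy $\sigma$ of $C$ turn $\Gamma$ into the rules
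\[
(q\Gamma)_h(Z)\iff q_hx.\Gamma_{h,x}(Z),\qquad\Gamma^\sigma_h=\Gamma_{h,\sigma(h)}.
\]

\begin{lemma}[Exchange]\label{lem:exchange}
For all $\kappa$ and $q$, every $\kappa$-continuation $\Gamma$ for $\ag(q)$, and every set $X$ of paths,
\[
s\in\Win(q\Gamma,q(X))\quad\text{implies}\quad q\sigma.\ s\in\Win(\Gamma^\sigma,X).
\]
\end{lemma}
\begin{proof}
We use induction on the length of $\kappa$. For each $\kappa$ we use induction on $q$, first for expressions without tests and then for all expressions. Let $T$ be a tree with root $s$ that wins $(q\Gamma,q(X))$.

\medskip\noindent\textbf{(Cases $\exists A$ and $\forall A$)}
Suppose $\kappa$ is empty. For $\forall A$, the tree $T$ wins $(\Gamma^\sigma,X)$ for every $\sigma$. For $\exists A$, let $\sigma(h)$ be a witness of $(q\Gamma)_h(T)$ at each $h\in T$.

Suppose $\kappa=\kappa_0(B:\varphi)$. Every $\kappa$-continuation is a $\kappa_0$-continuation. If $B\neq A$, the three readings of $q$ are the same under $\kappa$ and $\kappa_0$. If $B=A$, the three readings of $\exists A$ and $\forall A$ under $\kappa$ are those of $\gua{\exists A}\varphi$ and $\cnd{\forall A}\varphi$ under $\kappa_0$. So the hypothesis for $\kappa_0$ applies.

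\medskip\noindent\textbf{(Case $q_1q_2$)}
We have $\Out^\kappa(h,xy)\subseteq\Out^\kappa(h,x)\cap\Out^\kappa(h,y)$. Hence $\Delta_{h,x}(Z):=(q_2)_hy.\Gamma_{h,xy}(Z)$ is a $\kappa$-continuation, and the hypothesis for $q_1$ gives $q_1\sigma.\,s\in\Win(\Delta^\sigma,q_2(X))$. For each $\sigma$, apply the hypothesis for $q_2$ to the $\kappa$-continuation $(h,y)\mapsto\Gamma_{h,\sigma(h)y}$, and use monotonicity.

\medskip
The lemma is now proved for $\kappa$ and expressions without tests. It yields two facts about any strategy $\sigma$ of a union of teams $C$:
\begin{align}
s\in\Win(\Box^\sigma,\varphi_C)&\ \text{ implies that $\sigma$ $\kappa$-guarantees }\varphi,\label{eq:yes}\\
s\in\Win(\Diamond^\sigma,\varphi_C^{\,c})&\ \text{ implies that $\sigma$ does not $\kappa$-guarantee }\varphi.\label{eq:no}
\end{align}
They are immediate if $C=\Agt$. Otherwise take the $\kappa$-continuation $\Delta_{h,y}=\Diamond_{h,\sigma(h)y}$ for $\ov C$. Note that $s\in\Win(\Delta^\tau,Y)$ implies $\play(s,\sigma\tau)\in Y$. Write $\forall\ov C$ and $\exists\ov C$ for the sequences of quantifiers over the teams in $\ov C$. A tree that wins $(\Box^\sigma,\varphi_C)$ wins $((\forall\ov C)\Delta,(\forall\ov C)(\|\varphi\|))$, which gives \eqref{eq:yes}. A tree that wins $(\Diamond^\sigma,\varphi_C^{\,c})$ wins $((\exists\ov C)\Delta,(\exists\ov C)(\|\varphi\|^c))$, which gives \eqref{eq:no}.

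\medskip\noindent\textbf{(Case $\gua r\varphi$)}
Let $P=\varphi_{\ag(r)}$ and $W=W(\kappa,r,\varphi)$. For each $g\in W\setminus T$ whose parent is in $T$, choose a tree $T_g$ with root $g$ that wins $(r\Box,r(P))$. Let $T'$ be the union of $T$ and these pairwise disjoint trees. Define
\[
\Gamma'_{h,x}(Z):=\Box_{h,x}(Z)\wedge\big(h\in T\to\Gamma_{h,x}(T)\big),
\qquad X'=P\cap([T]\Rightarrow X).
\]
Then $(r\Gamma')_h(T')$ holds for $h\in T$, since every child of $h$ in $W$ lies in $T'$. It holds for $h\in T_g$ by the choice of $T_g$. Further, $X'$ agrees with $P\cap X$ on $[T]$ and with $P$ on each $[T_g]$. So $T'$ wins $(r\Gamma',r(X'))$, and the hypothesis gives $r\sigma.\,s\in\Win(\Gamma'^\sigma,X')$.

Suppose a tree $V$ with root $s$ wins $(\Gamma'^\sigma,X')$. It also wins $(\Box^\sigma,P)$, so $\sigma$ $\kappa$-guarantees $\varphi$ by \eqref{eq:yes}. For $h\in V\cap T$ we have $\Gamma^\sigma_h(T)$ and $\Out^\kappa(h,\sigma(h))\subseteq V$, hence $\Gamma_h^\sigma(V\cap T)$. Thus $V\cap T$ wins $(\Gamma^\sigma,X)$. Monotonicity of $r$ finishes this case.

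\medskip\noindent\textbf{(Case $\cnd r\varphi$)}
Let $P=\varphi_{\ag(r)}$ and $E=H\setminus W(\kappa,r^d,\varphi)$. By \eqref{eq:dual}, $E=\Win(r\Diamond,r(P^c))$. The choice of $T$ says that $[T]\subseteq r(P^c\cup X)$ and that
\[
r_hx.\big(\Diamond_{h,x}(E)\vee\Gamma_{h,x}(T)\big)\quad\text{for all }h\in T.
\]
Let $T_0$ consist of the $h\in T$ such that no prefix of $h$ other than $s$ is in $E$, counting $h$ as a prefix of itself. For each $g\in E$ whose parent is in $T_0$, choose a tree $T_g$ with root $g$ that wins $(r\Diamond,r(P^c))$. Let $T_1$ be the union of these pairwise disjoint trees, and $T'=T_0\cup T_1$. Define
\[
\Gamma'_{h,x}(Z):=\Diamond_{h,x}(Z\cap T_1)\vee\big(h\in T_0\wedge\Gamma_{h,x}(Z)\big),
\qquad X'=P^c\cup([T_0]\cap X).
\]
Let $h\in T_0$. If $\Out^\kappa(h,x)$ meets $E$, it meets $T_1$. Otherwise its intersection with $T$ lies in $T_0$, so $\Gamma_{h,x}(T)$ implies $\Gamma_{h,x}(T')$. Hence $(r\Gamma')_h(T')$ holds. It also holds on $T_1$ by the choice of the $T_g$. The set $X'$ agrees with $P^c\cup X$ on $[T_0]$ and with $P^c$ on each $[T_g]$. So $T'$ wins $(r\Gamma',r(X'))$, and the hypothesis gives $r\sigma.\,s\in\Win(\Gamma'^\sigma,X')$.

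Suppose a tree $V$ with root $s$ wins $(\Gamma'^\sigma,X')$, and that $\sigma$ $\kappa$-guarantees $\varphi$. We may prune $V$ so that the children of each node $h$ lie in $\Out^\kappa(h,\sigma(h))$. Then every branch of $V$ is in $P$, since otherwise its prefixes would form a tree that contradicts \eqref{eq:no}. So $[V]\subseteq[T_0]\cap X$. Every node of $V\cap T_1$ has a child in $V\cap T_1$, and would therefore lie on a branch outside $[T_0]$. Hence $V\cap T_1=\emptyset$. The second disjunct of $\Gamma'$ thus holds throughout $V$, and $V$ wins $(\Gamma^\sigma,X)$. Again, monotonicity finishes the case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If $s\in W(\kappa,q,\psi)$, then Lemma~\ref{lem:exchange} for $\Box$ and \eqref{eq:yes} give $q\sigma.\,\play(s,\sigma)\models\psi$. Otherwise \eqref{eq:dual}, Lemma~\ref{lem:exchange} for $\Diamond$ and \eqref{eq:no} give $q^d\sigma.\,\play(s,\sigma)\not\models\psi$. The only property of the goals that we used is that they are Borel.
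\end{proof}

\begin{corollary}
If at each state at most one agent has more than one action, then proactive and reactive ability coincide for all Borel goals.
\end{corollary}
\begin{proof}
For $A=\emptyset$ the operators are identical. Otherwise both have the objective $\|\varphi\|\Rightarrow\|\psi\|$. Their rules differ only in the order of the quantifiers for $A$ and $B\setminus A$, and one of these coalitions has a single joint action.
\end{proof}

\subsection{Evaluation by parity games}

A \textbf{local sentence} over $S$ is an expression $\op{\kappa\mid q}P$ whose goals are subsets of $S$. It is evaluated in a game form over $S$ by the clauses of Section~\ref{sec:logic}, with joint actions in place of strategies and outcomes in place of plays. We write $\Sigma_A^\kappa$ for the analogue of $\Str^\kappa_A$, and call its elements $\kappa$-allowed.

Let $\theta=\op{\kappa\mid q}\psi$ be a formula. Number its goals $\varphi_1,\dots,\varphi_k$ from left to right. Each has a set $W_i=W(\kappa_i,q_i,\varphi_i)$, where $(\kappa_i,q_i)$ is:
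\begin{itemize}
\item $(\kappa_0,\exists A)$ for an assumption $(A:\varphi_i)$ preceded by the list $\kappa_0$;
\item $(\kappa,r)$ for a test $\gua r{\varphi_i}$, and $(\kappa,r^d)$ for a test $\cnd r{\varphi_i}$;
\item $(\kappa,q)$ for the last goal.
\end{itemize}
The rule defining $W_i$ refers only to sets $W_j$ with $j<i$. Its objective is given by an LTL formula over the maximal state subformulae of the goals, with polynomially many distinct subformulae. By (K3) and a product construction, there is one deterministic automaton $D_\theta$ of doubly exponential size, with initial state $d_0$, that reads the truth values of these state formulae and has a parity condition for each objective.

The parity game $\mathcal G(\theta,i,+)$ has positions $(s,d)$, with $s\in S$ and $d$ a state of $D_\theta$. Let $d'$ be the state reached from $d$ by reading the truth values at $s$. Player I chooses $Z\subseteq S$ such that the game form at $s$ satisfies the local sentence
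\begin{equation}\label{eq:move}
\op{\kappa_i\mid q_i\ \forall\ov{\ag(q_i)}}Z,
\end{equation}
in which each goal $\varphi_j$ is replaced by $\{t:\text{Player I wins }\mathcal G(\theta,j,+)\text{ from }(t,d')\}$. Player II chooses $t\in Z$, and the play continues from $(t,d')$. Player I wins an infinite play if the $i$-th parity condition holds. The game $\mathcal G(\theta,i,-)$ uses the dual quantifier expression in \eqref{eq:move}, the same replacement of goals, and the complementary parity condition.

\begin{proposition}\label{prop:games}
From every position, Player I wins exactly one of $\mathcal G(\theta,i,+)$ and $\mathcal G(\theta,i,-)$. Moreover, $\M,s\models\theta$ iff she wins $\mathcal G(\theta,k,+)$ from $(s,d_0)$.
\end{proposition}
\begin{proof}
Player I gains nothing by putting non-successors of $s$ into $Z$. So the two games unravel into the games of dual rules with complementary Borel objectives, and Lemma~\ref{lem:det} gives the first claim. By induction on $i$, a history $h$ ending in $s$ is in $W_i$ iff Player I wins $\mathcal G(\theta,i,+)$ from $(s,d)$, where $d$ is reached by reading $h$ without its last state. Indeed, by the hypothesis for $j<i$, sentence \eqref{eq:move} expresses the rule $q_i\Box$ at $h$. Now apply Theorem~\ref{thm:local}.
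\end{proof}

Fix a formula $\Phi$ and a model $\M$. By (K2), choose for Player I a positional strategy, winning on her whole winning region, in each game of each strategic subformula of $\Phi$. Let $\Theta_s$ be the set of local sentences that justify the chosen moves at winning positions $(s,d)$. They are all true in the game form at $s$, and together they have at most doubly exponentially many goals.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $f$ map the states of a model $\M'$ to those of $\M$, preserving atoms. Suppose that the game form at each $s'$, with $f$ applied to its outcomes, satisfies $\Theta_{f(s')}$. Then $s'$ and $f(s')$ satisfy the same state subformulae of $\Phi$.
\end{lemma}
\begin{proof}
We show, by induction on $\theta$ and then on $i$, that the winning regions in $\M'$ are the preimages of those in $\M$. Let $Z$ be the chosen move at a winning position $(f(s'),d)$. By the hypotheses, $f^{-1}(Z)$ is legal at $(s',d)$. Plays that use these moves project to plays of the winning strategy in $\M$, with the same run of $D_\theta$. So Player I wins from $(s',d)$. This holds for both signs, and Proposition~\ref{prop:games} gives the converse.
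\end{proof}

The lemma applies whenever $f$ preserves atoms and action sets and commutes with outcomes. One instance is the projection from the tree unravelling of $\M$ that has one child for each profile. Strategies in that tree are the action-observing strategies of $\M$. Hence:

\begin{corollary}\label{cor:observe}
Truth of \CSRs-formulae does not change if strategies are action-observing.
\end{corollary}

The corresponding statement fails for coalitional goal assignments \cite{EG}.

\section{Small game forms}\label{sec:small}

To shrink a game form, we must preserve its guarantees without creating new guarantees that activate conditions. In the construction below each new joint action stands for a \emph{set} of old ones. A joint action of a proper coalition will guarantee a goal exactly when all members of its set do.

\begin{theorem}\label{thm:small}
Let $\Theta$ be a finite non-empty set of local sentences over $S$, with $m$ occurrences of goals in total. If $\Theta$ is true in some game form $G$ over $S$, then it is true in a game form $G'$ over $S$ in which each agent has at most $2m^2\,2^{n!}$ actions.
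\end{theorem}

\begin{proof}
Let $P_0,\dots,P_{m-1}$ be the goals, and let $o$ be the outcome function of $G$.

\medskip\noindent\textbf{Step 1: prenex form.}
In each $\theta\in\Theta$, regard a test as a property of joint actions of its scope. Replace $\exists A$ by unrestricted existential quantifiers over the members of $A$, enclosed in a $!$-test for being allowed. Replace $\forall A$ by universal quantifiers enclosed in the corresponding $?$-test. Treat the last goal as a $!$-test with scope $\Agt$. Since action sets are non-empty, all quantifiers can be moved to the front. Then $\theta$ is a prefix with one quantifier per agent, followed by the \textbf{matrix}:
\begin{quote}
for every $!$-test $t$, if all $?$-tests written before $t$ are passed, then $t$ is passed.
\end{quote}
The prefix orders the agents, and each scope is an interval of this order. A test written before $t$ either lies inside the subexpression of $t$, or has its scope entirely before that of $t$. Every test with scope $\Agt$ just says that the outcome lies in a fixed subset of $S$. For a $!$-test $t$, let $\theta_t$ be the sentence formed in the same way from the subexpression of $t$, including $t$.

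\medskip\noindent\textbf{Step 2: normal Skolem functions.}
A \textbf{Skolem function} for an expression gives each existential agent an action of $G$, depending on the actions of the earlier agents. Its \textbf{runs} are the joint actions consistent with it. Call it \textbf{normal} if, for every $!$-test $t$ of the expression with $\theta_t$ true in $G$, all runs satisfy the matrix of $\theta_t$.

We claim that for every expression $q$ and property $R$ there is a normal Skolem function which witnesses the prenex form of $qx.R(x)$ whenever that statement is true. For a single quantifier this is clear. For $q_1q_2$, take the function for $q_1$ and the property $q_2y.R(xy)$, and continue after each $x$ with the function for $q_2$ and $y\mapsto R(xy)$. For $\cnd r{R'}$, take the function for $r$ and $R'\to R$. For $\gua r{R'}$, take the function for $r$ and $R'\wedge R$ if $rx.(R'\wedge R)$ is true, and the function for $r$ and $R'$ otherwise. This proves the claim.

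Fix a normal Skolem function $f_\theta$ witnessing each $\theta\in\Theta$. For an interval $I$ of the order of $\theta$, let $I^\circ$ be its initial part up to its last existential agent, or $\emptyset$ if it has none. Universal agents act freely, so
\begin{equation}\label{eq:run}
\text{a joint action }x_I\text{ extends to a run of }f_\theta\text{ iff }x_{I^\circ}\text{ does.}
\end{equation}

\medskip\noindent\textbf{Step 3: tags.}
We use one bit for each potential cycle of dependencies, an idea from the bounded model construction for SL[1G] \cite{MMPV17}. There are at most $n!$ directed simple cycles of length at least two on $\Agt$. Mark one arc in each. A \textbf{tag} is a function from these cycles to $\mathbb Z_2$. When distinct agents $a,b$ hold tags $g_a,g_b$, say that $a$ \textbf{sees} $b$ if, for each cycle $c$ containing the arc $(a,b)$, the difference $g_a(c)-g_b(c)$ is $1$ if that arc is marked in $c$ and $0$ otherwise.

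Seeing is acyclic, because summing around a cycle would give $0=1$. Given any tags of other agents, $a$ has a tag that sees them all, because at most one arc of each cycle leaves $a$.

\medskip\noindent\textbf{Step 4: new actions and their realisations.}
An action of $a$ in $G'$ consists of a tag, a number in $\mathbb Z_m$ and a \textbf{label}. A label is either a sentence of $\Theta$ or a pair $(A,\Sigma_A^\kappa)$. In the latter case, $A$ is the team of $a$ in some sentence of $\Theta$, $\kappa$ is an initial segment of the list of that sentence, and the set $\Sigma^\kappa_A$, computed in $G$, is non-empty. There are at most $2m$ labels, which gives the bound.

Let $u$ be a joint action of a coalition $C$ in $G'$. An interval $I\subseteq C$ of the order of $\theta$ is \textbf{$\theta$-matched} if every agent of $I$ that is existential in $\theta$ has label $\theta$ and sees all earlier agents of $I$. A \textbf{realisation} of $u$ is a joint action $x$ of $C$ in $G$ such that:
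\begin{description}
\item[(R1)] if $A\subseteq C$ and all members of $A$ have the label $(A,R)$, then $x_A\in R$;
\item[(R2)] if $\theta\in\Theta$ and $I\subseteq C$ is $\theta$-matched, then $x_I$ extends to a run of $f_\theta$.
\end{description}
A restriction of a realisation of $u$ realises the corresponding restriction of $u$.

Every $u$ has a realisation. To construct one, fix an element of $R$ for each label $(A,R)$, and give the agents with this label their coordinates of it. Give arbitrary actions to agents that are universal in the sentence labelling them. Treat each remaining agent $a$ after all those it sees. Let $\theta$ be its label, and $I_a\subseteq C$ the longest $\theta$-matched interval ending in $a$. We ensure that $x_{I_a}$ extends to a run of $f_\theta$. The agents of $J=I_a\setminus\{a\}$ already have actions. Either $J^\circ$ is empty, or $J^\circ\subseteq I_b$ for its last agent $b$. By \eqref{eq:run}, $x_J$ extends to a run, and we give $a$ its action in that run. In the end (R1) holds. So does (R2), by \eqref{eq:run}: for a matched interval $I$, the part $I^\circ$ is empty or contained in $I_b$ for its last agent $b$.

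Now let $v$ be a profile of $G'$ whose numbers sum to $j$ modulo $m$. Choose a realisation $\rho(v)$ whose outcome is outside $P_j$ if there is one, and any realisation otherwise. Define the outcome of $v$ to be $o(\rho(v))$. (Selection by a modular sum is standard; see \cite{Pauly}.)

\medskip\noindent\textbf{Step 5: guarantees in $G'$.}
Fix a sentence of $\Theta$ with at least two teams, and an initial segment $\kappa$ of its list. We claim:
\begin{enumerate}
\item[(a)] a joint action of a team is $\kappa$-allowed in $G'$ iff all its realisations are $\kappa$-allowed in $G$;
\item[(b)] a joint action $u$ of a union of teams $C\ne\Agt$ $\kappa$-guarantees $P_j$ in $G'$ iff all its realisations $\kappa$-guarantee $P_j$ in $G$.
\end{enumerate}
For the empty list, (a) is trivial. Claims (a) and (b) for one initial segment give (a) for the next. It remains to derive (b) from (a).

Suppose all realisations of $u$ $\kappa$-guarantee $P_j$, and let $w$ be a $\kappa$-allowed joint action of $\ov C$ in $G'$. Then $\rho(uw)_C$ realises $u$, and $\rho(uw)_{\ov C}$ is $\kappa$-allowed by (a). So the outcome of $uw$ is in $P_j$.

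Conversely, suppose $x$ realises $u$, $y\in\Sigma^\kappa_{\ov C}$ and $o(xy)\notin P_j$. Define $w$ as follows. The members of each team $A\subseteq\ov C$ get the label $(A,\Sigma_A^\kappa)$ and tags that see all of $C$. Their numbers make the total sum $j$. By (R1) and (a), $w$ is $\kappa$-allowed.

We check that $xy$ realises $uw$. A coalition to which (R1) applies either lies in $C$, or is a team $A\subseteq\ov C$ with the label just chosen. So (R1) holds. Let $I$ be matched for some sentence, with $I^\circ\ne\emptyset$. The last agent of $I^\circ$ is labelled by a sentence, so it belongs to $C$. By acyclicity it sees no agent of $\ov C$, and thus $I^\circ\subseteq C$. Now (R2) for $x$ and \eqref{eq:run} give (R2) for $xy$. By the choice of $\rho$, the outcome of $uw$ is outside $P_j$. This proves (b).

Consequently, a joint action passes a test with scope other than $\Agt$ in $G'$ iff all its realisations pass it in $G$. A profile $v$ passes a test with scope $\Agt$ iff $\rho(v)$ does.

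\medskip\noindent\textbf{Step 6: $\Theta$ is true in $G'$.}
Given $\theta\in\Theta$, let every existential agent choose the label $\theta$ and a tag that sees all earlier agents. Let $v$ be any resulting profile. All intervals are $\theta$-matched, so $x=\rho(v)$ is a run of $f_\theta$. Suppose $v$ passes all $?$-tests before a $!$-test $t$ with scope $I$. By Step~5, so does $x$. Hence $x$ passes $t$, and if $I=\Agt$ then $v$ passes $t$.

Let $I\ne\Agt$. Every run of $f_\theta$ that agrees with $x$ before $I$ passes the $?$-tests whose scopes precede $I$. Its restriction to $I$ therefore satisfies the matrix of $\theta_t$. So fixing $x$ before $I$ turns $f_\theta$ into a witness that $\theta_t$ is true in $G$.

Now let $z$ be \emph{any} realisation of $v_I$. By (R2) it extends to a run of $f_\theta$, and by normality it satisfies the matrix of $\theta_t$. By Step~5 it passes all $?$-tests of $\theta_t$, so it passes $t$. By Step~5 again, $v_I$ passes $t$. Thus $v$ satisfies the matrix of $\theta$.
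\end{proof}

\section{Decidability and complexity of \CSRs}\label{sec:complexity}

\subsection{Upper bounds and the finite model property}

For model checking, models are finite and their outcome functions are given as explicit tables.

\begin{theorem}\label{thm:upper}\leavevmode
\begin{enumerate}
\item Every satisfiable \CSRs-formula has a model with finitely many states and actions. Satisfiability is in 3EXPTIME, even if $\Agt$ is part of the input.
\item Model checking \CSRs\ is 2EXPTIME-complete, and polynomial for each fixed formula.
\item Fix $\Agt$ and $b\ge1$. Consider the formulae in which every operator has at most $b$ goals, each of the form $\X\chi$, $\G\chi$ or $\chi\U\chi'$ with state formulae $\chi,\chi'$. Their satisfiability problem is EXPTIME-complete and their model checking problem is in PTIME. The same holds for the \ATL-like extension of \CSR.
\end{enumerate}
\end{theorem}

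\begin{proof}
1. Let $\Phi$ be true at a state of $\M$. We may assume that it has a strategic subformula, so that $n\le|\Phi|$. Apply Theorem~\ref{thm:small} to each $\Theta_s$, and replace the game form at $s$ by the result. Duplicating actions does not affect local sentences. So we can give every agent the actions $\{1,\dots,N\}$ at every state, where $N$ is computable from $\Phi$ and doubly exponential. By Lemma~\ref{lem:transfer} for the identity map, $\Phi$ remains true. By the same lemma for the unravelling, $\Phi$ is satisfiable iff it holds at the root of a labelling of the full tree with directions $\{1,\dots,N\}^\Agt$.

We recognise these labellings by an alternating parity automaton. Add one atom for each strategic subformula $\theta$. At the root, the automaton checks $\Phi$ as a Boolean combination of atoms. At every node and for every $\theta$, it starts a copy in state $(\theta,k,+,d_0)$ or $(\theta,k,-,d_0)$, according to whether the atom for $\theta$ is present. Here $k$ is the number of goals of $\theta$.

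A state $(\theta,i,\pm,d)$ simulates $\mathcal G(\theta,i,\pm)$ and has the corresponding priority. Its transition is the local sentence of that game, with quantifiers expanded into conjunctions and disjunctions and negations pushed inwards. The statement that the outcome of a profile $x$ is in $Z$ sends $(\theta,i,\pm,d')$ in direction $x$. The statement that it is, or is not, in the set replacing $\varphi_j$ sends $(\theta,j,+,d')$, or $(\theta,j,-,d')$.

Along a branch of a run, the index $i$ never increases and the sign changes only when $i$ decreases. So induction on $\theta$ and $i$ shows that these states accept exactly at the winning positions, once the atoms for proper subformulae are correct. By Proposition~\ref{prop:games}, the automaton accepts exactly the correctly labelled trees that satisfy $\Phi$. Its number of states, its number of directions and its transition table are doubly exponential. Thus (K4) gives the time bound. It also gives an accepted tree with finitely many distinct subtrees. Identifying equal subtrees yields a finite model, which satisfies $\Phi$ by Lemma~\ref{lem:transfer}.

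2. Solve the games bottom-up. A local sentence is evaluated in time polynomial in its size and the size of the game form. By (K2), a game with $c$ priorities is solved with $(|S|\cdot|D_\theta|+1)^{O(c)}$ such evaluations, and $c$ is exponential in a polynomial of $|\Phi|$. Hardness is inherited from \ATLs\ \cite{AHK}.

3. Here the operators have finitely many shapes, so the automata $D_\theta$ have bounded size. The number $N$ and the numbers of states and directions of the tree automaton are then polynomial, and its transition table is at most exponential. The two algorithms give the upper bounds. The \ATL-like extension is covered by $b=2$. Both logics contain CTL, whose satisfiability problem is EXPTIME-hard \cite{Emerson}.
\end{proof}

\subsection{The lower bound}

We encode computations with addresses of exponential length, and check their increments on side branches in the manner of \cite{VS}. Related encodings appear in \cite{KWLS,KMTV}. The role of the conditional is that a strategy which selects a distant tape cell guarantees its goal exactly when two such addresses are equal.

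\begin{theorem}\label{thm:lower}
For every fixed set of at least two agents, satisfiability of \CSRs\ is 3EXPTIME-hard. This holds already for \ATLs\ with a single occurrence of an operator $[a](\varphi\mid\psi)$.
\end{theorem}

\begin{proof}
By \cite{CKS}, every language in 3EXPTIME is decided by an always halting one-tape alternating machine in doubly exponential space. On input $w$, write its configurations as words of length $K=2^{2^\ell}$ over a fixed alphabet $\Lambda$, with end markers, where $\ell$ is polynomial in $|w|$. We may assume that each configuration has two successors, numbered $0$ and $1$, and that a halting configuration is its own successor. Each inner symbol of successor $e$ is determined by $e$ and three adjacent symbols. The machine accepts iff there is an \emph{accepting tree}: an infinite tree of non-rejecting configurations that starts with the initial one and contains both successors of each universal configuration and one successor of each other configuration.

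We use atoms $\at{main}$, $c_1,\dots,c_\ell$, $\at{bit}$, $\at{carry}$, $\at{new}$, $e$, $\at{univ}$, and $\at{cur}_\lambda,\at{old}_\lambda$ for $\lambda\in\Lambda$. The $c_i$ form a binary counter. Put
\begin{align*}
\at{first}&=\at{main}\wedge\textstyle\bigwedge_i\neg c_i,&
\at{end}&=\at{main}\wedge\textstyle\bigwedge_i c_i,\\
\at{last}&=\at{main}\wedge\X\neg\at{main},&
\at{Once}(p)&=\X(\neg p\U(p\wedge\X\G\neg p)).
\end{align*}
On a path of main states, a \emph{cell} is a segment from $\at{first}$ to the next $\at{end}$. Its \emph{address} is the number spelled by $\at{bit}$, least significant digit first. A \emph{block} runs from one occurrence of $\at{new}$ to just before the next. An LTL formula $\at{Word}$ of polynomial size states the following.
\begin{itemize}
\item The counter starts at $0$ and increases by one modulo $2^\ell$. The first cell has address $0$. The atom $\at{carry}$ holds iff $\at{bit}$ holds at all earlier states of the cell. The atom $\at{new}$ holds exactly at the first states of cells with address $0$.
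\item Each cell carries exactly one $\at{cur}$-symbol and one $\at{old}$-symbol, at all its states. The atoms $e$ and $\at{univ}$ are constant on blocks, and $\at{univ}$ holds iff the $\at{cur}$-word of the block contains a universal machine state.
\item The first $\at{cur}$-word is the initial configuration. In every later block, the $\at{cur}$-word results from the $\at{old}$-word of the same block by the local rule for $e$. No $\at{cur}$-symbol is rejecting.
\end{itemize}
Only neighbouring cells need to be compared here. Next define
\begin{align*}
\at{match}&=\at{main}\wedge\textstyle\bigwedge_i\big(c_i\leftrightarrow\F(\at{last}\wedge\X\X c_i)\big),\\
\varphi&=\F(\at{last}\wedge\at{end})\to
\big((\neg\at{match}\U(\at{match}\wedge\at{bit}))\leftrightarrow\F(\at{match}\wedge\at{bit}\wedge\X\G\neg\at{match})\big),\\
\psi&=\big(\F(\at{last}\wedge\at{end})\wedge\at{Once}(\at{new})\big)\to
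\textstyle\bigwedge_\lambda\big(\at{cur}_\lambda\to\F(\at{last}\wedge\at{old}_\lambda)\big),\\
\at{Inc}&=\big(\at{Once}(\at{first})\wedge\textstyle\bigwedge_i(c_i\leftrightarrow\F(\at{last}\wedge c_i))\big)
\to\big(\F(\at{last}\wedge\at{bit})\leftrightarrow\neg(\at{bit}\leftrightarrow\at{carry})\big).
\end{align*}
Consider a path that starts at the beginning of a cell $u$, leaves the main states for good at the end of a cell $v$, and has counter value $j$ two steps later. On it, $\varphi$ says that the addresses of $u$ and $v$ agree at digit $j$. Let $\Phi_w$ be the conjunction of
\begin{gather}
\at{main}\wedge\pA(\G\at{main}\to\at{Word})\wedge\pA\G\big(\neg\at{main}\to(\neg\at{new}\wedge\pA\X\neg\at{main})\big),\label{eq:w1}\\
\pA\G\big(\at{main}\to(\coal a\X\at{main}\wedge\pE\X\neg\at{main}\wedge\pA\,\at{Inc})\big),\label{eq:w2}\\
\pA\G\big((\at{univ}\wedge\pE\X\at{new})\to(\coal a\X(\at{main}\wedge e)\wedge\coal a\X(\at{main}\wedge\neg e))\big),\label{eq:w3}\\
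\pA\G\big(\at{first}\to[a](\varphi\mid\psi)\big).\label{eq:w4}
\end{gather}

Suppose there is an accepting tree. Encode it as a tree of main states, with addresses $0,\dots,K-1$ in each block, and with the preceding configuration as the $\at{old}$-word of each later block. At a main state, $a$ alone chooses between the main children and a non-main exit state. At the exit state, another agent chooses among $2^\ell$ non-main sinks, one for each counter value. Then \eqref{eq:w1}--\eqref{eq:w3} hold. For \eqref{eq:w4}, let a strategy of $a$ guarantee $\varphi$ from the beginning of $u$, and let one of its plays exit at the end of $v$. All $2^\ell$ sinks can follow, so $u$ and $v$ have the same address. If $v$ is in the next block, its $\at{old}$-symbol is therefore the $\at{cur}$-symbol of $u$. Hence the strategy guarantees $\psi$.

Conversely, let $\Phi_w$ hold in an arbitrary model. Build a tree of histories by choosing at each node an action of $a$ that forces $\at{main}$, and one outcome of that action. Where the antecedent of \eqref{eq:w3} holds, do this for both actions that it provides. Every branch satisfies $\at{Word}$. From any node we can follow a branch for $2^\ell$ steps and then exit. Applying $\at{Inc}$ to this path shows that addresses increase by one modulo $K$. So every block has $K$ cells.

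Let $u,v$ be cells with the same address in consecutive blocks of a branch. From the beginning of $u$, let $a$ play the chosen actions as long as the history follows this branch. At the end of $v$, let it play an action that permits an exit. At all other histories ending in a main state, let it force $\at{main}$. Every play of this strategy either stays in main states forever, or follows the branch and exits at the end of $v$. So the strategy guarantees $\varphi$. By \eqref{eq:w4} it guarantees $\psi$, and some play does exit. Hence the $\at{old}$-symbol of $v$ is the $\at{cur}$-symbol of $u$.

Thus each block is followed by a successor configuration, and each universal block by both successors. This gives an accepting tree.
\end{proof}

\subsection{Assumptions that may be violated}

Let $a$ be an agent and $B=\Agt\setminus\{a\}$. The formula $\op{(B:\xi)\mid\cnd{\forall a}\varphi\,\forall B}\psi$ concerns the strategies of $a$ that guarantee $\varphi$ on the assumption that $B$ guarantees $\xi$. It says that they guarantee $\psi$ on the same assumption. Let the new formula $[a]^\xi(\varphi\mid\psi)$ say instead that they guarantee $\psi$ against \emph{all} strategies of $B$.

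\begin{theorem}\label{thm:undec}
For three agents and action-observing strategies, satisfiability of \CSRs\ extended with the operators $[a]^\xi(\varphi\mid\psi)$ is undecidable, even if $\mathsf X$ is the only temporal operator.
\end{theorem}

\begin{proof}
We reduce from the product modal logic $\mathsf{S5}^3$, as was done for group STIT logic in \cite{HSch}. Its formulae are evaluated at points of a product of three non-empty sets, and $\Box_a$ quantifies over coordinate $a$. Its satisfiability problem is undecidable \cite{GKWZ,Maddux}.

Take fresh atoms $r_a$ and put $\at{Free}=\bigwedge_a\pA\X(\coal a\X r_a\wedge\coal a\X\neg r_a)$. We claim that, at a state satisfying $\at{Free}$, the formula
\[
\at{Det}_a(p,p')=[a]^{\X p}(\X\X r_a\mid\X p'\to\X\X r_a)
\]
holds iff $x_B$ guarantees $p$ for every profile $x$ whose outcome satisfies $p'$. If the latter condition holds, every strategy of $B$ that produces a play satisfying $\X p'$ guarantees $\X p$, and the formula follows. If it fails at $x$, let $a$ first play $x_a$. Let it then force $r_a$ if the first joint action of $B$ guaranteed $p$, and force $\neg r_a$ otherwise. This strategy refutes the formula.

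Given an $\mathsf{S5}^3$-formula $\delta_0$, take an atom $p_\delta$ for each subformula $\delta$. Conjoin $\at{Free}$, $\pE\X p_{\delta_0}$, and, under $\pA\X$, the equivalences $p_{\neg\delta}\leftrightarrow\neg p_\delta$ and $p_{\delta\wedge\delta'}\leftrightarrow(p_\delta\wedge p_{\delta'})$ for the Boolean subformulae. For each subformula $\Box_a\delta$, add
\[
\at{Det}_a(p_\delta,p_{\Box_a\delta})\wedge[\Agt\setminus\{a\}](\X p_\delta\mid\X p_{\Box_a\delta}).
\]
These two conjuncts say that $p_{\Box_a\delta}$ holds at the outcome of a profile iff $p_\delta$ holds at the outcomes of all its variants in coordinate $a$. So the profiles at a state satisfying the conjunction form a product model of $\delta_0$. Conversely, given a product model, use its three factors as the action sets at a root, and its points as the outcomes. At each point, let every agent $a$ choose the next value of $r_a$. The root then satisfies the conjunction.
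\end{proof}

By Corollary~\ref{cor:observe} and Theorem~\ref{thm:upper}, the logic without the new operator is decidable for the same strategies.

\section{Concluding remarks: open directions}\label{sec:conclusion}

The modal approach of \cite{GJ} remains decidable for arbitrary LTL goals, any well-bracketed combination of conditions, and any finite chain of true mutual assumptions. Several questions are not settled here.
\begin{enumerate}
\item We have not given a complete axiomatic system for \CSRs\ or for the \ATL-like extension of \CSR.
\item Our tags depend on the identities of the agents, so Theorem~\ref{thm:small} does not cover the sharing of strategies that SL[1G] permits. They also make the EXPTIME bound depend on fixing $\Agt$.
\item The proof of Theorem~\ref{thm:undec} uses three agents and observed actions. It does not apply to two agents, or to strategies that see only states.
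\end{enumerate}

\end{document}
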